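# Exploration-Free Algorithms for Multi-Objective Linear Bandits without Objective Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms for multi-objective linear bandits are known to attain $\widetilde{\mathcal O}(\sqrt{dT}/\lambda_0)$ Pareto regret under three conditions. The objectives span the feature space with diversity index $\lambda_0\le 1/d$, every objective has an almost perfectly aligned arm, and play begins with an exploratory warm-up. We remove all three conditions when there are at least a constant times $d\log^4(KT)$ objectives with independent, nondegenerate noise. After $d$ initial pulls, a greedy least-squares algorithm then has regret $\mathcal O(\sqrt{dT})$, up to lower-order terms, for arbitrary objective parameters and any set of $K$ arms. We also improve the existing theorem for the round-robin greedy algorithm, without these conditions on the noise or the number of objectives. We find the sharp threshold for its regularity assumption, and under the original hypotheses we reduce the leading regret term to a dimension-free $\mathcal O(\sqrt T)$.

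## 1 Introduction

A greedy bandit algorithm plays whichever arm looks best. With one objective and fixed features, an unlucky early sample can hide the best arm forever (Banihashem et al., 2023; Slivkins et al., 2025).

Anonymous (n.d.), hereafter MEF, showed that multiple objectives can prevent this failure. Their algorithm, `MORR-Greedy`, is greedy for each objective in turn. Their main theorem bounds its Pareto regret by

$$\mathcal O\big(\sigma\lambda_0^{-1}\sqrt{dT\log(dT)}+T_0+M\big),$$

where $\sigma$ is the noise scale, $M$ is the number of objectives and $T_0$ is the length of a warm-up.

The hypotheses of that theorem are demanding. The objective parameters must span $\mathbb R^d$. Each must have an arm with mean reward above $1-\lambda_0^2/18$, which places the arm within distance $1/(3d)$ of the unknown parameter. For large $T$, the prescribed warm-up lasts $\Omega(\sigma^2d^4\log T)$ rounds. This leads to the following question:

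*Can multiple objectives make greedy play succeed when nothing is assumed about the geometry of the objectives or the arms?*

They can. Each objective has its own estimation error, so an arm that some objectives underestimate is overestimated by others. We show that this disagreement supplies enough exploration, even when all the true objectives coincide.

### 1.1 Contributions

- **Greedy learning without geometric assumptions (Theorem 1).** Our algorithm `MOFG-Greedy` has leading regret term $\mathcal O(\sigma\sqrt{dT})$. It needs no objective diversity, no regularity of the arms, and only the $d$ pulls that make least squares well defined. It does need independent noise and $M\gtrsim d\log^4(KT)$. For comparison, spanning objectives already force $M\ge d$. Proposition 1 shows that neither new condition can simply be dropped.
- **A stronger theorem for `MORR-Greedy` (Theorem 2).** In the noise model of MEF, we relax the regularity condition $\gamma>1-\lambda_0^2/18$ to $\gamma>\sqrt{1-\lambda_0}$. Under their hypotheses, the leading term becomes $\mathcal O(\sigma\sqrt{d\lambda_0T})$. This is smaller than theirs by a factor of order at least $d^{3/2}\sqrt{\log(dT)}$.
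- **Sharpness (Theorem 3).** The new threshold cannot be lowered. The new rate is minimax optimal for regret against the round-robin targets.

### 1.2 Related Work

Table 1: Guarantees for greedy multi-objective algorithms with fixed features.

| Paper | Spanning objectives | Regularity | Initial rounds | Leading regret term |
|---|---|---|---|---|
| MEF | required | $\gamma>1-\lambda_0^2/18$ | $T_0$ | $\sigma\sqrt{dT\log(dT)}/\lambda_0$ |
| Ann & Oh (2026) | required | $\gamma\ge1-\lambda_0^2/18$ | $T_0$ | $\widetilde{\mathcal O}(\sqrt T)$ in $T$ |
| Theorem 2 | required | $\gamma>\sqrt{1-\lambda_0}$ | $T_0$ | $\sigma\sqrt{d\lambda_0T}$ † |
| Theorem 1 ‡ | not required | none | $d$ | $\sigma\sqrt{dT}$ |

† Under the hypotheses of MEF. ‡ With independent, nondegenerate noise and $M\gtrsim d\log^4(KT)$.

Pareto regret is due to Drugan & Nowe (2013). Lu et al. (2019) and Park et al. (2025) bound it in linear models using optimism and Thompson sampling. With deliberate exploration, $\widetilde{\mathcal O}(\sqrt{dT})$ Pareto regret already follows by running the algorithm of Chu et al. (2011) on one objective. The question here, as in MEF, is what greedy play can achieve.

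Single-objective guarantees for greedy play typically rest on diverse contexts (Kannan et al., 2018; Bastani et al., 2021). Besides MEF, the closest work is Ann & Oh (2026). They extend the analysis to random scalarizations and effective Pareto regret, and they keep the spanning condition, the good arms and the warm-up.

Our mechanism is related to ensemble sampling (Lu & Van Roy, 2017; Janz et al., 2024; Janz et al., 2026; Hwang & Oh, 2026) and to the reward resampling of Wang et al. (2021). Those methods perturb the data to produce several estimates of one parameter. Our data are unperturbed, and our estimates concern different parameters.

We borrow three ideas. Charging regret to optimistic draws comes from analyses of Thompson sampling (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). Refitting when a determinant doubles is from Abbasi-Yadkori et al. (2011). Keeping the design independent of the noise goes back to Auer (2002), who splits the rounds; we split the objectives.

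## 2 Problem Settings

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $u_\pm=\max(\pm u,0)$. The Euclidean norm is $\|\cdot\|$ and the standard basis is $\mathbf e_1,\dots,\mathbf e_d$. A variable $X$ is $s^2$-sub-Gaussian if $\mathbb Ee^{uX}\le e^{u^2s^2/2}$ for all real $u$. Throughout, $K\ge2$, $T>d$ and $L=\log(KT)>1$.

### 2.2 Multi-Objective Linear Bandits

The known arms $x_1,\dots,x_K$ span $\mathbb R^d$, and the parameters $\theta_1^*,\dots,\theta_M^*$ are unknown. In round $t$ the learner plays $x(t)=x_{a(t)}$ and observes

$$y_m(t)=x(t)^\top\theta_m^*+\eta_m(t),\qquad m\in[M].$$

Each $\eta_m(t)$ is $\sigma^2$-sub-Gaussian given the past and $a(t)$. The Gram matrix and the ordinary least squares (OLS) estimators are

$$V_t=\sum_{s\le t}x(s)x(s)^\top,\qquad \hat\theta_{m,t}=V_t^{-1}\sum_{s\le t}x(s)y_m(s).$$

Ties between arms go to the smallest index.

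#### 2.2.1 Pareto regret metric

**Definition 1 (Pareto regret).** Let $\mu_i=(x_i^\top\theta_m^*)_{m\in[M]}$. One vector *dominates* another if it is at least as large in every coordinate and larger in some coordinate. The gap $\Delta_i$ is the infimum of those $\epsilon\ge0$ for which no $\mu_{i'}$ dominates $\mu_i+\epsilon\mathbf 1$. The Pareto regret is $\mathcal{PR}(T)=\sum_{t\le T}\mathbb E\Delta_{a(t)}$.

#### 2.2.2 Target regret

Our upper bounds concern a larger quantity. For nonempty $S\subseteq[M]$, let $\theta_S^*$ and $\hat\theta_{S,t}$ be the averages of $\theta_m^*$ and $\hat\theta_{m,t}$ over $m\in S$.

**Definition 2 (Target regret).** Put $g_S(x)=\max_i x_i^\top\theta_S^*-x^\top\theta_S^*$. If round $t$ targets the set $S_t$, the target regret is $\mathcal R(T)=\sum_{t\le T}\mathbb E\,g_{S_t}(x(t))$.

If $\epsilon>g_S(x_i)$, then $\mu_i+\epsilon\mathbf 1$ has a larger average over $S$ than every $\mu_{i'}$, so it is undominated. Hence $\mathcal{PR}(T)\le\mathcal R(T)$ for any targets. The same argument covers the effective Pareto regret of Park et al. (2025), which allows domination by mixtures of arms.

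## 3 Proposed Algorithm

### 3.1 Multi-Objective Fresh Group – Greedy Algorithm

Let $N=\lceil d\log_2(4T)\rceil$, and take integers $k,b$ with $Nkb\le M$. Fix disjoint groups $G_1,\dots,G_N\subseteq[M]$, each consisting of $k$ blocks of $b$ objectives. A *committee* of a group contains one objective from each block. A *random committee* makes these choices independently and uniformly.

**Algorithm 1: `MOFG-Greedy`**

1. Play each of the $d$ arms of Section 3.3 once, with arbitrary targets. Set $j=1$ and $\tau_1=d$.
2. For $t=d+1,\dots,T$:
   - Draw a random committee $S_t$ of $G_j$.
   - Play $a(t)=\arg\max_i x_i^\top\hat\theta_{S_t,\tau_j}$ and record all rewards.
   - If $t<T$ and $\det V_t\ge2\det V_{\tau_j}$, set $\tau_{j+1}=t$ and increase $j$ by one.

*Phase $j$* consists of the rounds that use $G_j$. The Gram matrix decides when to refit and move to the next group, but it contributes no bonus to any arm.

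### 3.2 Free Exploration Induced by Independent Noise

Suppose a committee overestimates its optimal arm. The arm it actually plays is then overestimated by at least as much, so that arm is uncertain and the pull is informative. The danger comes from committees that underestimate their optimal arm, because they may lose reward without gaining information.

There are $b^k$ committees in a group and only $K$ arms. Nearly every committee therefore shares its optimal arm with many others. We show that, among committees with the same optimal arm, total underestimation is at most three times total overestimation. This requires independent estimation errors, which is why each phase uses objectives whose rewards have not yet influenced a decision.

### 3.3 Selecting the Initial Arms

The initial arms form a 2-approximate barycentric spanner, meaning that every arm is a linear combination of them with coefficients in $[-2,2]$. Such $d$ arms exist and can be found in polynomial time (Awerbuch & Kleinberg, 2008). Since $\|x_i\|_{V_d^{-1}}$ is the Euclidean norm of the coefficient vector,

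$$\|x_i\|_{V_t^{-1}}^2\le4d\qquad\text{for all }i\in[K],\ t\ge d.\tag{1}$$

## 4 Analysis

**Assumption 1 (Boundedness).** All arms satisfy $\|x_i\|\le1$, and all objectives satisfy $\|\theta_m^*\|=1$.

Theorem 1 uses only the consequence $|x_i^\top\theta_m^*|\le1$.

**Assumption 2 (Independent noise).** We have $\eta_m(t)=\eta_{a(t),m}(t)$, where the variables $\eta_{i,m}(t)$ are independent of one another and of the learner's randomization. Each is $\sigma^2$-sub-Gaussian with variance at least $\sigma^2/\kappa^2$, for some $\kappa\ge1$.

Independent $\mathcal N(0,\sigma^2)$ noise has $\kappa=1$. Independent Bernoulli rewards with means bounded away from $0$ and $1$ also qualify. The noise need not be symmetric or identically distributed.

### 4.1 The Regret Bound of MOFG-Greedy

The key lemma compares overestimation with underestimation. Write $z(S)=\sum_{m\in S}z_m$. The symbol $\mathbb E_S$ averages over a random committee with everything else held fixed.

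**Lemma 1 (Balance of errors).** *There is an absolute constant $C$ with the following property. Suppose*

$$b\ge C\kappa^4L,\qquad k\ge C\kappa^4L^2.\tag{2}$$

*Let $\mathcal C$ be a deterministic family of committees of a group $G$, with $\mathbb P(S\in\mathcal C)\ge e^{-L}$. Let $(z_m)_{m\in G}$ be independent and $1$-sub-Gaussian, with variances at least $\kappa^{-2}$. Then, with probability at least $1-3e^{-2L}$ over $z$,*

$$\mathbb E_S[z(S)_-\mid\mathcal C]\le3\,\mathbb E_S[z(S)_+\mid\mathcal C].$$

See Appendix A.1 for the proof.

**Theorem 1 (Regret of `MOFG-Greedy`).** *Under Assumptions 1 and 2, let $k,b$ satisfy (2) and $Nkb\le M$. Then Algorithm 1 satisfies*

$$\mathcal{PR}(T)\le\mathcal R(T)\le6\sigma\sqrt{\frac Lk}\Big(\sqrt{NT}+3N\sqrt d\Big)+2d+8.$$

*Such $k,b$ exist whenever $M\ge C'\kappa^8dL^4$, for an absolute constant $C'$. Every admissible choice gives*

$$\mathcal{PR}(T)=\mathcal O\big(\sigma\sqrt{dT}+\sigma d^{3/2}\sqrt L+d\big)$$

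*with an absolute implied constant.*

See Appendix A.2 for the proof.

**Discussion of Theorem 1.** The objectives may be identical, conflicting or confined to a subspace, and every arm may be far from every objective. No eigenvalue of the instance enters the bound.

Further objectives reduce the regret. With $b=\lceil C\kappa^4L\rceil$ and $k=\lfloor M/(Nb)\rfloor$, the leading term is $\mathcal O(\kappa^2\sigma dL^2\sqrt{T/M})$.

The constants are large and have not been optimized. We make no claim of objective fairness for this algorithm. The theorem also does not cover every instance treated by MEF; Section 4.2 handles those.

**Remark 1.** The proof extends to sets of $K$ arms that change along a sequence fixed in advance. One needs the first $d$ pulls to ignore the rewards and to ensure (1) for all later arms. Lemma A.2 is then applied to each round's arm set.

Some condition on $M$ and on the dependence of the noise is necessary. Call a policy *greedy* if it first plays $d$ linearly independent arms, and thereafter always maximizes $x^\top\sum_mw_m\hat\theta_{m,\tau}$. The probability vector $w$ and the time $\tau\in[d,t-1]$ may be chosen in any way in each round $t$.

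**Proposition 1 (Limits of greedy policies).** *For every $M$, there is a two-armed instance satisfying Assumptions 1 and 2 with $\sigma=\kappa=1$ on which every greedy policy has $\mathcal{PR}(T)\ge8^{-M}(T-2)/5$. If all objectives instead share the same noise, every greedy policy has $\mathcal{PR}(T)\ge(T-2)/40$.*

See Appendix A.3 for the proof. In particular, $\sqrt T$ regret requires $M=\Omega(\log T)$.

### 4.2 The Regret Bound of MORR-Greedy

We now drop Assumption 2 and return to the algorithm of MEF. In round $t$, `MORR-Greedy` targets the single objective $m(t)\equiv t\pmod M$. While $\lambda_{\min}(V_{t-1})\le\lambda$, it is greedy for a preset vector $\beta_{m(t)}$. Afterwards it is greedy for $\hat\theta_{m(t),t-1}$. The number $T_0$ of warm-up rounds is deterministic.

**Assumption 3 (Diversity and good arms).** For some $\lambda_0,\gamma>0$,

$$\Sigma:=\frac1M\sum_m\theta_m^*\theta_m^{*\top}\succeq\lambda_0I,\qquad \max_ix_i^\top\theta_m^*\ge\gamma\quad\text{for all }m.$$

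Taking traces gives $d\lambda_0\le1$. MEF additionally require good arms throughout a neighborhood of each $\theta_m^*$.

**Theorem 2 (Regret of `MORR-Greedy`).** *Let Assumptions 1 and 3 hold with $\gamma^2+\lambda_0>1$. Choose $\alpha>0$ and $\lambda$ such that*

$$q:=\frac{\sqrt{1-\gamma^2}+2\alpha}{\sqrt{\lambda_0}}<1,\qquad \lambda\ge\max\Big\{1,\ \frac{2\sigma^2}{\alpha^2}\big(d\log(1+T/d)+2\log T\big)\Big\}.$$

*Then*

$$\mathcal{PR}(T)\le\mathcal R(T)\le\frac{18q}{(1-q)^2}\,\sigma\sqrt{dT}+2T_0+4M.$$

*Under the hypotheses of Theorem 1 of MEF, with their values $\gamma=\gamma_0$ and $\alpha=\alpha_0$, the first term is at most $108\sigma\sqrt{d\lambda_0T}\le108\sigma\sqrt T$.*

See Appendix B.1 for the proof.

**Remark 2.** The logarithmic threshold of MEF is admissible once it is at least $1$, as their concentration lemma also requires. Their exploration-facilitating initial vectors maximize the smallest eigenvalue of the Gram matrix of one warm-up cycle. Comparing with $\beta_m=\theta_m^*$ and using (6) below gives

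$$T_0\le M+\frac{\lambda}{(1-q)^2\lambda_0}.$$

By Markov's inequality, each objective receives an $\epsilon$-optimal arm in an expected fraction at least $\lfloor T/M\rfloor/T-\mathcal R(T)/(\epsilon T)$ of the rounds. With these initial vectors and $\lambda=\mathcal O(\log T)$, this fraction tends to $1/M$. The objective fairness guarantee of MEF therefore survives under the weaker assumption.

**Theorem 3 (Sharpness).** *Fix $d,\lambda_0,\gamma,\sigma$. All instances below satisfy Assumptions 1 and 3.*

*(a) Let $d\ge3$, $\lambda_0\le1/(4d)$ and $0<1-\gamma^2\le\lambda_0$. For all sufficiently large $T$ and every policy, some instance with $M=2(d-1)$ and round-robin targets has*

$$\mathcal R(T)\ge\frac\sigma{17}\sqrt{\frac{(1-\gamma^2)\,dT}{\lambda_0}}.$$

*(b) Let $d\ge2$, $\lambda_0\le1/d$ and $\gamma^2+\lambda_0<1$. There is $\epsilon>0$ such that, for every $n\ge1$, some instance forces `MORR-Greedy` with any warm-up of length $T_0\le n$ to incur*

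$$\mathcal{PR}(T)\ge0.15\min\{\epsilon,\sigma/\sqrt n\}\,\lfloor(T-n)/d\rfloor.$$

See Appendix B.2 for the proof.

**Discussion of Theorems 2 and 3.** In the range of part (a), suppose also that $1-\gamma^2\le\lambda_0/16$, which the condition of MEF implies. Taking $\alpha=\frac12\sqrt{1-\gamma^2}$ in Theorem 2 shows that the minimax target regret is

$$\Theta\Big(\sigma\sqrt{(1-\gamma^2)dT/\lambda_0}\Big)\qquad\text{for large }T.$$

This optimality statement concerns target regret and does not extend automatically to Pareto regret. Part (b) shows that, below the threshold $\gamma=\sqrt{1-\lambda_0}$, a logarithmic warm-up can leave Pareto regret of order $T/\sqrt{\log T}$.

## 5 Conclusion

Objective diversity protects round-robin greedy play down to the threshold $\gamma^2+\lambda_0=1$. Independent noise across $\widetilde{\mathcal O}(d)$ objectives allows greedy play to succeed with no geometric condition at all. The exact number of objectives needed remains open between $\Omega(\log T)$ and $\mathcal O(d\log^4(KT))$.

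## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

H. Ann and M. Oh. Blessings of multiple good arms in multi-objective linear bandits. arXiv:2602.12901, 2026.

Anonymous. Mostly exploration-free algorithms for multi-objective linear bandits. Manuscript under double-blind review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning under myopic behavior. *NeurIPS*, 2023.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

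W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

M. Drugan and A. Nowe. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*, 2013.

T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.

D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

D. Janz, A. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: Small ensembles suffice. *NeurIPS*, 2024.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

S. Lu, G. Wang, Y. Hu, and L. Zhang. Multi-objective generalized linear bandits. *IJCAI*, 2019.

X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

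S. Park, H. Ann, and M. Oh. Thompson sampling for multi-objective linear contextual bandit. *NeurIPS*, 2025.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Wang, B. Kveton, and M. Karimzadehgan. CORe: Capitalizing on rewards in bandit exploration. arXiv:2103.04387, 2021.

# Appendix

## A Analysis of MOFG-Greedy

### A.1 Proof of Lemma 1

Define the seminorm $F(v)=\mathbb E_S[\,|v(S)|\mid\mathcal C]$ on $\mathbb R^G$. Let $p_m=\mathbb P(m\in S\mid\mathcal C)$, so that $\mathbb E_S[v(S)\mid\mathcal C]=p^\top v$. The conditional means of $z(S)_\pm$ are $\frac12(F(z)\pm p^\top z)$. It therefore suffices to prove $|p^\top z|\le F(z)/2$.

**Step 1: The Lipschitz constant of $F$.** Fix a unit vector $v$. The variable $Y=v(S)-\mathbb E_Sv(S)$ is a sum of $k$ independent centered terms. The term from a block $B$ lies in an interval of length at most $2(\sum_{m\in B}v_m^2)^{1/2}$. By Hoeffding's lemma, $Y$ is $1$-sub-Gaussian.

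For $u>0$, Jensen's inequality gives

$$\exp\big(u\,\mathbb E_S[\,|Y|\mid\mathcal C]\big)\le e^L\,\mathbb E_Se^{u|Y|}\le2e^{L+u^2/2}.$$

Taking $u=2\sqrt L$ yields $\mathbb E_S[\,|Y|\mid\mathcal C]\le2\sqrt L$. Also, $|\mathbb E_Sv(S)|=|\sum_mv_m|/b\le\sqrt{k/b}$. By (2),

$$F(v)\le\sqrt{k/b}+2\sqrt L\le\rho:=3\sqrt{\frac{k}{C\kappa^4L}}.$$

Thus $F$ is convex and $\rho$-Lipschitz.

**Step 2: The signed mean is small.** Since $|p^\top v|\le F(v)$ for all $v$, we have $\|p\|\le\rho$. Hence $p^\top z$ is $\rho^2$-sub-Gaussian. For $C\ge96^2$, with probability at least $1-2e^{-2L}$,

$$|p^\top z|\le2\rho\sqrt L\le\frac{\sqrt k}{16\kappa}.\tag{3}$$

**Step 3: Reduction to bounded symmetric variables.** Put $h=6\kappa$, and construct $z'$ independently in each coordinate. If $|z_m|>h$, let $z_m'=z_m$. Otherwise, draw $z_m'$ afresh from the law of $z_m$ conditioned on $|z_m|\le h$.

Given $\mathcal A=\sigma(z_m\mathbf 1_{\{|z_m|>h\}}:m\in G)$, the vectors $z$ and $z'$ are independent and identically distributed. The coordinates of $\zeta=z-z'$ are independent, symmetric and bounded by $12\kappa$.

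Sub-Gaussianity gives $\mathbb Ez_m=0$, $\mathbb Ez_m^2\le1$ and $\mathbb Ez_m^4\le16$. For $A=\{|z_m|\le h\}$, it follows that

$$\mathbb P(A)\ge\tfrac12,\qquad|\mathbb Ez_m\mathbf 1_A|\le1/h,\qquad\mathbb Ez_m^2\mathbf 1_A\ge\kappa^{-2}-16/h^2.$$

Consequently,

$$\mathbb E\zeta_m^2=2\Big(\mathbb Ez_m^2\mathbf 1_A-\frac{(\mathbb Ez_m\mathbf 1_A)^2}{\mathbb P(A)}\Big)\ge2\Big(\kappa^{-2}-\frac{18}{h^2}\Big)=\kappa^{-2}.$$

**Step 4: The absolute mean is large.** Fix a committee $S$, and let $s^2=\mathbb E\zeta(S)^2$. Then $s^2\ge k/\kappa^2\ge144\kappa^2$, so

$$\mathbb E\zeta(S)^4\le3s^4+144\kappa^2s^2\le4s^4.$$

Hölder's inequality gives $\mathbb E|\zeta(S)|\ge s^3/(\mathbb E\zeta(S)^4)^{1/2}\ge s/2$. Averaging over $S\in\mathcal C$ yields $\mathbb EF(\zeta)\ge\sqrt k/(2\kappa)$.

By Lemma C.1, for a sufficiently large absolute constant $C$,

$$\mathbb P\Big(F(\zeta)\le\frac{\sqrt k}{4\kappa}\Big)\le2\exp\Big(-\frac{c_0k}{16\cdot144\,\kappa^4\rho^2}\Big)=2\exp\Big(-\frac{c_0CL}{144^2}\Big)\le e^{-4L}.$$

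Let $u=\sqrt k/(8\kappa)$. Jensen's inequality, conditional independence and $F(\zeta)\le F(z)+F(z')$ give

$$\mathbb P(F(z)\le u)^2\le\mathbb E\big[\mathbb P(F(z)\le u\mid\mathcal A)^2\big]=\mathbb P\big(F(z)\le u,\ F(z')\le u\big)\le e^{-4L}.$$

So $F(z)>\sqrt k/(8\kappa)$ with probability at least $1-e^{-2L}$. Together with (3), this proves the lemma. ∎

### A.2 Proof of Theorem 1

Let $j(t)$ be the phase containing round $t$. Set $\tau_j=T$ if phase $j$ never starts, and write $\|x\|_{(j)}=\|x\|_{V_{\tau_j}^{-1}}$.

**Lemma A.1 (Phase count).** *There are at most $N$ phases, and*

$$\sum_{t=d+1}^T\|x(t)\|_{(j(t))}\le\sqrt{NT}+2N\sqrt d.$$

*Proof.* By (1), $\operatorname{tr}(V_d^{-1}V_t)\le d+4d(t-d)<4dT$. The arithmetic-geometric mean inequality gives $\det V_t/\det V_d<(4T)^d$. If phase $j$ starts, then $2^{j-1}<(4T)^d$, so $j\le N$.

Suppose round $t$ belongs to phase $j$ and is not its last round. Since $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,

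$$2>\frac{\det V_t}{\det V_{\tau_j}}\ge1+\sum_{s=\tau_j+1}^t\|x(s)\|_{(j)}^2.$$

The squared norms of all such rounds thus sum to at most $N$. By Cauchy–Schwarz, their norms sum to at most $\sqrt{NT}$. The last round of each phase contributes at most $2\sqrt d$, by (1). ∎

**Lemma A.2 (Regret within a phase).** *Let $\beta=2\sigma\sqrt{L/k}$ and fix $j\le N$. For a committee $S$ of $G_j$, let $x_S$ be the greedy arm for $\hat\theta_{S,\tau_j}$. There is a random variable $Z_j\ge0$ such that*

$$\mathbb E_S\,g_S(x_S)\le3\beta\,\mathbb E_S\|x_S\|_{(j)}+\frac2T+Z_j,\qquad\mathbb EZ_j\le\frac{6+3\beta\sqrt d}{KT^2}.$$

*Proof.* **Independence.** Let $\mathcal G_j$ be generated by all the learner's random seeds and all the noise of objectives outside $G_j$. No decision up to round $\tau_j$ uses a reward from $G_j$. Hence $\tau_j$ and $a(1),\dots,a(\tau_j)$ are $\mathcal G_j$-measurable.

For $x_i\ne0$ and $m\in G_j$, define

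$$z_m^i=\frac{x_i^\top(\hat\theta_{m,\tau_j}-\theta_m^*)}{\sigma\|x_i\|_{(j)}}=\sum_{s\le\tau_j}c_s\frac{\eta_{a(s),m}(s)}\sigma,\qquad c_s=\frac{x_i^\top V_{\tau_j}^{-1}x(s)}{\|x_i\|_{(j)}}.$$

The coefficients are $\mathcal G_j$-measurable and satisfy $\sum_sc_s^2=1$. Given $\mathcal G_j$, the variables $(z_m^i)_{m\in G_j}$ are therefore independent and $1$-sub-Gaussian, with variances at least $\kappa^{-2}$.

Writing $\delta_S=\hat\theta_{S,\tau_j}-\theta_S^*$, we have

$$x_i^\top\delta_S=\sigma\|x_i\|_{(j)}\,z^i(S)/k.\tag{4}$$

**Grouping by optimal arm.** Let $\mathcal C_i$ consist of the committees of $G_j$ whose true optimal arm is $i$. This partition is deterministic. Call $\mathcal C_i$ *heavy* if its probability is at least $e^{-L}=1/(KT)$. The other cells have total probability at most $1/T$, so they contribute at most $2/T$ to $\mathbb E_Sg_S(x_S)$.

Let $\mathcal E_j$ be the event that every heavy cell satisfies

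$$\mathbb E_S[(x_i^\top\delta_S)_-\mid\mathcal C_i]\le3\,\mathbb E_S[(x_i^\top\delta_S)_+\mid\mathcal C_i].$$

The inequality is trivial when $x_i=0$. Applying Lemma 1 conditionally on $\mathcal G_j$ and taking a union bound gives $\mathbb P(\mathcal E_j^c)\le3/(KT^2)$.

For $S\in\mathcal C_i$, the greedy choice implies

$$0\le g_S(x_S)=(x_i-x_S)^\top\theta_S^*\le x_S^\top\delta_S-x_i^\top\delta_S.$$

In particular, $x_i^\top\delta_S\le x_S^\top\delta_S$. On $\mathcal E_j$, each heavy cell therefore satisfies

$$\mathbb E_S[-x_i^\top\delta_S\mid\mathcal C_i]\le2\,\mathbb E_S[(x_i^\top\delta_S)_+\mid\mathcal C_i]\le2\,\mathbb E_S[(x_S^\top\delta_S)_+\mid\mathcal C_i].$$

Combining the last two displays and summing over cells gives

$$\mathbb E_Sg_S(x_S)\le3\,\mathbb E_S(x_S^\top\delta_S)_++\frac2T+2\cdot\mathbf 1_{\mathcal E_j^c}.$$

**Bounding the overestimation.** We have

$$(x_S^\top\delta_S)_+\le\beta\|x_S\|_{(j)}+D_S,\qquad D_S=\sum_i\big(x_i^\top\delta_S-\beta\|x_i\|_{(j)}\big)_+.$$

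Fix $S$. By (4), given $\mathcal G_j$, the variable $x_i^\top\delta_S$ is $s_i^2$-sub-Gaussian with $s_i=\sigma\|x_i\|_{(j)}/\sqrt k$. Moreover, $\beta\|x_i\|_{(j)}=2\sqrt L\,s_i$, and (1) gives $s_i\le\beta\sqrt d$. Integrating the tail bound yields

$$\mathbb E[D_S\mid\mathcal G_j]\le\sum_is_i\int_{2\sqrt L}^\infty e^{-u^2/2}\,du\le K\beta\sqrt d\,e^{-2L}=\frac{\beta\sqrt d}{KT^2}.$$

The lemma follows with $Z_j=2\cdot\mathbf 1_{\mathcal E_j^c}+3\,\mathbb E_SD_S$. ∎

*Proof of Theorem 1.* The phase $j(t)$ and its estimators are determined before round $t$, while $S_t$ uses a fresh seed. Given the past, the expectations of $g_{S_t}(x(t))$ and $\|x(t)\|_{(j(t))}$ are therefore the two committee averages in Lemma A.2 for $j=j(t)$.

The first $d$ rounds cost at most $2d$, and $j(t)\le\min(N,T)$. Lemmas A.1 and A.2 give

$$\begin{aligned}\mathcal R(T)&\le2d+3\beta\,\mathbb E\sum_{t>d}\|x(t)\|_{(j(t))}+2+T\sum_{j\le\min(N,T)}\mathbb EZ_j\\&\le2d+8+3\beta\big(\sqrt{NT}+2N\sqrt d+\sqrt d\big).\end{aligned}$$

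This implies the first bound. The remaining claims follow from (2) and $N\le d\log_2(8T)\le3dL$. ∎

### A.3 Proof of Proposition 1

Take the arms $\mathbf e_1,\mathbf e_2$, let every objective equal $(4/5,3/5)$, and let the noise be uniform on $\{-1,1\}$. Then $\Delta_2=1/5$, and OLS returns the sample means.

Fix an objective. With probability $1/2$, the first reward of arm 1 is $-1/5$. Independently, all running averages of the noise of arm 2 exceed $-4/5$ with probability at least

$$\frac12-\sum_{n\ge10}e^{-8n/25}>\frac14.$$

Here a first noise value of $+1$ handles $n\le9$, and Hoeffding's inequality handles $n\ge10$.

Both events hold for every objective with probability at least $8^{-M}$, or at least $1/8$ if the noise is shared. In that case arm 2 always has the strictly larger estimate in every objective. A greedy policy then plays it in all $T-2$ remaining rounds. ∎

## B Analysis of MORR-Greedy

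### B.1 Proof of Theorem 2

We follow the cycle argument of MEF, with sharper geometry and a second-moment bound on the noise. Assume $T_0<T$, since otherwise the claim is trivial. Put $s=q\sqrt{\lambda_0}=\sqrt{1-\gamma^2}+2\alpha<1$.

**Step 1: Geometry of a greedy arm.** Let $\theta=\theta_m^*$ and $\|\hat\theta-\theta\|\le\alpha$. The angle between $\hat\theta$ and $\theta$ is at most $\arcsin\alpha$. Let $x$ be greedy for $\hat\theta$, and let $x^*$ be optimal for $\theta$.

Lift each arm $x_i$ to the unit vector $(x_i,\sqrt{1-\|x_i\|^2})\in\mathbb R^{d+1}$. The lift of $x$ is the one closest in angle to $(\hat\theta,0)$. By the triangle inequality, the lifts of both $x$ and $x^*$ make an angle with $(\theta,0)$ of at most

$$\arcsin\sqrt{1-\gamma^2}+2\arcsin\alpha\le\arcsin s,$$

where we used superadditivity of $\arcsin$ on $[0,1]$. Thus $x^\top\theta\ge\sqrt{1-s^2}$, and

$$\|x-x^*\|\le2s,\qquad\|x-\theta\|^2\le2s^2,\qquad\|\theta-(x^\top\theta)x\|^2\le1-(x^\top\theta)^2\le s^2.\tag{5}$$

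The last inequality gives $|u^\top\theta|\le|u^\top x|+s\|u\|$ for every $u$. If $x^{(m)}$ is such a greedy arm for each $m$, Minkowski's inequality yields

$$\Big(\frac1M\sum_m(u^\top x^{(m)})^2\Big)^{1/2}\ge\|u\|_\Sigma-s\|u\|\ge(1-q)\|u\|_\Sigma.\tag{6}$$

**Step 2: Growth of the Gram matrix.** Let $Q_{m,t}=\sum_{r\le t}x(r)\eta_m(r)$. For $t\ge T_0$ we have $V_t\succeq\lambda I\succeq I$, so

$$\|\hat\theta_{m,t}-\theta_m^*\|^2\le\frac2\lambda\|Q_{m,t}\|^2_{(V_t+I)^{-1}}.$$

Let $\mathcal E$ be the event that $\|\hat\theta_{m,t}-\theta_m^*\|\le\alpha$ for all $m$ and all $T_0\le t\le T$. Lemma C.2 gives $\mathbb P(\mathcal E^c)\le M/T$.

Fix $t>T_0+M$, and let $n=\lfloor(t-1-T_0)/M\rfloor\ge1$. Then $nM\ge t-T_0-M$. On $\mathcal E$, applying (6) to each completed cycle gives

$$V_{t-1}\succeq nM(1-q)^2\Sigma.\tag{7}$$

**Step 3: Size of the noise.** Write $m=m(t)$. Let $I_r$ indicate that $\|\hat\theta_{m(r),r-1}-\theta^*_{m(r)}\|\le\alpha$, and put

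$$Q'=\sum_{r=T_0+1}^{t-1}I_r\,x(r)\eta_m(r).$$

On $\mathcal E$, we have $Q_{m,t-1}=Q_{m,T_0}+Q'$. The warm-up design is deterministic, so $\mathbb E\|Q_{m,T_0}\|^2_{V_{T_0}^{-1}}\le\sigma^2d$.

By (5) and $s^2\le\lambda_0$,

$$I_r\|x(r)\|_{\Sigma^{-1}}^2\le2\|\theta_{m(r)}^*\|_{\Sigma^{-1}}^2+4.$$

The right side sums to $M(2d+4)\le6Md$ over a cycle, and $Q'$ involves at most $2n$ cycles. Since $I_r$ is predictable, orthogonality of martingale increments gives $\mathbb E\|Q'\|_{\Sigma^{-1}}^2\le12\sigma^2nMd$. Using (7) and $V_{t-1}\succeq V_{T_0}$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|Q_{m,t-1}\|_{V_{t-1}^{-1}}\big]\le\sigma\sqrt d+\frac{\sigma\sqrt{12d}}{1-q}\le\frac{9\sigma\sqrt d}{2(1-q)}.$$

**Step 4: Summation.** On $\mathcal E$, the greedy choice, (5) and (7) bound the gap in round $t$ by

$$2s\,\|\hat\theta_{m,t-1}-\theta_m^*\|\le\frac{2q\,\|Q_{m,t-1}\|_{V_{t-1}^{-1}}}{(1-q)\sqrt{t-T_0-M}}.$$

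Taking expectations and summing over $t$ gives at most $18q\sigma\sqrt{dT}/(1-q)^2$. The first $T_0+M$ rounds cost at most $2T_0+2M$, and the event $\mathcal E^c$ costs at most $2M$.

Finally, the parameters of MEF satisfy

$$0<\alpha_0\le\gamma_0\sqrt{\frac{\lambda_0^2}9-\frac{\lambda_0^4}{324}}-\Big(1-\frac{\lambda_0^2}{18}\Big)\sqrt{1-\gamma_0^2}\le\frac{\lambda_0}3-\frac12\sqrt{1-\gamma_0^2}.$$

Hence $q\le\frac23\sqrt{\lambda_0}\le\frac23$, which gives $18q/(1-q)^2\le108\sqrt{\lambda_0}$. ∎

### B.2 Proof of Theorem 3

**Part (a).** We use the standard hypercube method (Lattimore & Szepesvári, 2020, Chapter 24). Put $r=\sqrt{1-\gamma^2}$, $n=d-2$ and $\omega=\sqrt{2(d-1)\lambda_0}$. List the vectors

$$\sqrt{1-\omega^2}\,\mathbf e_d\pm\omega\,\mathbf e_l,\qquad l\in[d-1],$$

as $c_1,\dots,c_M$. Since $\omega^2\le1/2$, we have $\frac1M\sum_mc_mc_m^\top\succeq2\lambda_0I$.

Let $J_m$ be the set of $n$ coordinates on which $c_m$ vanishes. For $\xi\in\{\pm1\}^{J_m}$, put $u_\xi=n^{-1/2}\sum_{l\in J_m}\xi_l\mathbf e_l$. Define the arms and objectives by

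$$x_{m,\xi}=\gamma c_m+ru_\xi,\qquad\theta_m^*=\sqrt{1-\epsilon^2}\,c_m+\epsilon u_{v_m},\qquad\epsilon=\frac{n\sigma}{\sqrt{8d\lambda_0T}}.$$

The signs $v_m\in\{\pm1\}^{J_m}$ are unknown, and the noise is independent $\mathcal N(0,\sigma^2)$. All these vectors have unit norm.

For $m'\ne m$, we have $x_{m',\xi}^\top c_m\le\gamma(1-\omega^2)+r\omega<\gamma$, because $\omega\ge2r$ and $\gamma>1/2$. Since $\epsilon\to0$, the following hold for all large $T$:

- The matrix $\Sigma$ satisfies $\Sigma\succeq\lambda_0I$.
- The arm $x_{m,v_m}$ is optimal for objective $m$, with value $\gamma\sqrt{1-\epsilon^2}+r\epsilon\ge\gamma$.
- Every arm $x_{m',\xi}$ with $m'\ne m$ has gap at least $2r\epsilon$ for objective $m$.

Computing the gaps of the arms $x_{m,\xi}$ directly, we conclude that every arm $x$ satisfies

$$g_{\{m\}}(x)\ge\frac{2r\epsilon}n\sum_{l\in J_m}\mathbf 1\{\operatorname{sign}(\mathbf e_l^\top x)\ne v_{m,l}\}.\tag{8}$$

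Flipping $v_{m,l}$ changes the law of the history by a KL divergence of

$$\frac{2\epsilon^2}{n\sigma^2}\,\mathbb E_v\sum_{t\le T}(\mathbf e_l^\top x(t))^2.$$

Every arm satisfies $\sum_{l<d}(\mathbf e_l^\top x)^2=\gamma^2\omega^2+r^2\le2d\lambda_0$. The average divergence over $l\in J_m$ is therefore at most $4\epsilon^2d\lambda_0T/(n\sigma)^2=1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

Under uniformly random signs, the indicators in (8) thus have average expectation at least $1/4$ in every round. Using $n\ge d/3$, some choice of signs gives

$$\mathcal R(T)\ge\frac{r\epsilon T}2\ge\frac{\sigma r}{17}\sqrt{\frac{dT}{\lambda_0}}.$$

**Part (b).** Let $p_1,\dots,p_d$ be the unit vertices of a centered regular simplex in $H=\mathbf e_d^\perp$. Put $M=d$, $c=\gamma/\sqrt{1-\lambda_0}<1$, and

$$\theta_m^*=\sqrt{1-\lambda_0}\,p_m+\sqrt{\lambda_0}\,\mathbf e_d,\qquad x_m=cp_m.$$

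The eigenvalues of $\Sigma$ are $\lambda_0$ and $(1-\lambda_0)/(d-1)\ge\lambda_0$. Also, $x_m^\top\theta_m^*=\gamma$, while $x_{m'}^\top\theta_m^*<0$ for $m'\ne m$.

Let $\epsilon=\min\{\gamma,(1-c)\sqrt{\lambda_0}\}$ and $\delta=\min\{\epsilon,\sigma/\sqrt n\}$. Add the arm $x_{d+1}=x_1+v$, where $v^\top\theta_1^*=\delta$ and $v^\top\theta_m^*=\epsilon$ for $m\ge2$. This construction has the following properties:

- We have $\|x_{d+1}\|\le1$, because $\lambda_0\|v\|^2\le v^\top\Sigma v\le\epsilon^2$.
- We have $x_{d+1}\notin H$, because $\sum_m\theta_m^*$ is parallel to $\mathbf e_d$ and has positive inner product with $v$.
- For each $m\ge2$, the arm $x_m$ remains uniquely optimal.
- The arm $x_1$ has Pareto gap at least $\delta$.

Give arm $d+1$ independent $\mathcal N(0,\sigma^2)$ noise in objective 1, and make every other reward noiseless. As this is the only arm outside $H$, the warm-up pulls it between $1$ and $n$ times. OLS then returns the sample mean for that one reward and the exact mean for all the others.

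With probability at least $\mathbb P(\mathcal N(0,1)<-1)>0.15$, this sample mean is below $\gamma$ when the warm-up ends. The algorithm then plays $x_{m(t)}$ in every later round, and its estimates never change. It therefore pulls $x_1$ at least $\lfloor(T-n)/d\rfloor$ times. ∎

## C Technical Lemmas

**Lemma C.1 (Talagrand's inequality; Vershynin, 2018, Theorem 5.2.16).** *There is an absolute constant $c_0>0$ with the following property. If $\zeta$ has independent coordinates in $[-B,B]$, and $F$ is convex and $\rho$-Lipschitz, then for all $u>0$,*

$$\mathbb P\big(|F(\zeta)-\mathbb EF(\zeta)|\ge u\big)\le2\exp\Big(-\frac{c_0u^2}{B^2\rho^2}\Big).$$

**Lemma C.2 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 10).** *Let $x(t)\in\mathbb R^d$ be predictable with $\|x(t)\|\le1$, and let $\eta(t)$ be conditionally $\sigma^2$-sub-Gaussian. With probability at least $1-\delta$, simultaneously for all $t\le T$,*

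$$\Big\|\sum_{s\le t}x(s)\eta(s)\Big\|^2_{(V_t+I)^{-1}}\le\sigma^2\big(d\log(1+T/d)+2\log(1/\delta)\big).$$
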